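# The Heterogeneity Floor of Sequential Model Migration and the Cost of Crossing It in Smooth Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential model migration trains a federated model by handing it from one edge cluster to the next. The guarantee for EdgeFLow contains a non-vanishing term, equal to twice the average squared heterogeneity bound of the visited clusters. This work determines how far that term can be lowered, and at what cost, for every profile of bounds $\lambda_1\ge\dots\ge\lambda_M>0$. We consider $L$-smooth non-convex cluster objectives with initial gap $\Delta$, exact cluster gradients, known bounds and unrestricted dimension. For $0<\varepsilon\le\lambda_M$, let

$$
\Gamma=\frac1M\Bigg[\sum_{m=1}^M\min\Big\{1,\frac{m\lambda_m^2}{M^2\varepsilon^2}\Big\}^{1/3}\Bigg]^{3/2}.
$$

For a universal $c>0$, no randomized protocol can guarantee an expected squared gradient norm below $\varepsilon^2$ within $c\Gamma L\Delta/\varepsilon^2-M$ cluster visits, with any finite number of queries per visit. Conversely, a look-ahead protocol that makes at most $4M$ queries per visit and carries $O(M)$ vectors reaches $\varepsilon^2$ in $O(\Gamma L\Delta/\varepsilon^2+M)$ visits. The lower bound includes $\varepsilon=\lambda_M$. The minimax error therefore has a plateau at exactly $\lambda_M^2$, a level that can be approached without any migration.

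## I. Introduction

Federated Learning (FL) fits a shared model to data that remain with their owners [2], and its cost is often dominated by communication. Sequential FL [3] lets the model travel between participants. EdgeFLow, proposed by Shi, Hou, Fan and Letaief [1], applies this idea to $M$ fixed clusters of clients, one of which is active in each round. Because the clusters are fixed, each has its own bound $\lambda_m$ on the distance between its gradient and the global gradient. The convergence theorem of [1] depends on these bounds through the term

$$
\frac2T\sum_{t=0}^{T-1}\lambda_{m(t)}^2, \tag{1}
$$

where $m(t)$ is the cluster visited in round $t$. It is natural to ask which part of (1) is unavoidable, and which function of the whole profile $(\lambda_1,\dots,\lambda_M)$ governs the cost of removing it.

Variance reduction does remove such terms. SPIDER [4] and PAGE [5] reach gradient norm $\varepsilon$ at a leading cost of order $\min\{\sqrt M,\lambda_{\rm rms}/\varepsilon\}L\Delta/\varepsilon^2$, where $\lambda_{\rm rms}\ge\varepsilon$ is the quadratic mean of the profile. Nested estimators [6] and non-uniform sampling [7] are related refinements. On the side of lower bounds, the zero-chains of Carmon *et al.* [8] have been adapted to stochastic oracles with a single variance bound [9]. Dividing a chain among machines, as Arjevani and Shamir did for convex problems [10], gives the communication bounds of Patel *et al.* [11]. These concern zero-respecting algorithms and use a single first-order heterogeneity parameter.

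The closest lower bound is due to Peng, Tang and Jia [12], who prove that $\Omega(\sqrt M L\Delta/\varepsilon^2)$ queries are needed for individually smooth finite sums. Their model charges every query and imposes no heterogeneity bounds. Client-specific parameters appear in the work of Dorn *et al.* [13] on tracking drifting convex objectives. Their lower bound runs groups of clients on different time scales, and it matches their upper bound up to a power of the number of scales. To our knowledge, no earlier result determines the non-convex complexity for a prescribed heterogeneity profile.

Our results assume smooth cluster objectives, exact gradients, known bounds and unrestricted dimension. The contributions are the following.

- We prove a lower bound for every profile, against all randomized protocols with arbitrary memory and any finite amount of local computation. It loses no constant in the accuracy, and so it identifies $\min_m\lambda_m^2$ as the exact replacement for (1).
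- We give a protocol that matches this bound up to a universal factor and $O(M)$ additional rounds, using $4M$ queries per round and $O(M)$ migrating vectors. Visited clusters evaluate gradients along a forecast of the future trajectory, which avoids any loss in the number of time scales.
- We evaluate the complexity on explicit profiles. On some of them its leading term is smaller than that of the PAGE guarantee by a factor of order $\sqrt M$.

Section II describes the model and the protocol. Section III proves both bounds, Section IV works out examples, and Section V concludes.

## II. System Model

We first specify the protocols covered by the lower bound, and then describe the one that attains it.

### A. Problem Setup

The clients form $M\ge2$ clusters of equal size. Cluster $m$ has objective $F_m:\mathbb R^d\to\mathbb R$, the average of its clients' objectives, and the global objective is

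$$
F(\theta)=\frac1M\sum_{m=1}^MF_m(\theta).
$$

A *$(T,K)$-protocol* runs for at most $T$ rounds, where $T,K\ge1$. In each round it activates one cluster $m$ and makes at most $K$ queries there. A query at $\theta$ returns $F_m(\theta)$ and $\nabla F_m(\theta)$. The clusters, the query points and the output $\hat\theta$ may be arbitrary measurable functions of a random seed and all earlier answers.

Cost is measured in rounds, and any cluster may follow any other. Memory is unrestricted, so the definition also covers server-based methods, provided that contacting $r$ clusters counts as $r$ rounds.

### B. Look-Ahead Migration Framework

The protocol generates iterates $\theta^t$, with $\theta^t=0$ for $t\le0$. Cluster $M$ serves as a reference, and we write $\delta_m=\nabla F_m-\nabla F_M$. There are three ingredients.

1. **Forecasts.** Put $\theta^{t,0}=\theta^t$ and $\theta^{t,k}=2\theta^{t-2^k}-\theta^{t-2^{k+1}}$ for $k\ge1$.

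2. **Levels.** Cluster $m$ has a top level $k_m$ with $1\le2^{k_m}\le M$. We decompose $\delta_m(\theta^t)=\sum_{k=0}^{k_m}X^t_{m,k}$, where
$$
X^t_{m,k}=\begin{cases}\delta_m(\theta^{t,k})-\delta_m(\theta^{t,k+1}),&k<k_m,\\ \delta_m(\theta^{t,k}),&k=k_m.\end{cases}
$$

3. **Windows.** If $2^k$ divides $t$, then the points $\theta^{t',k}$ and $\theta^{t',k+1}$ for $t\le t'<t+2^k$ are already known at step $t$. One visit to cluster $m$ can therefore serve level $k$ for this entire window.

> **Algorithm 1: Look-Ahead Migration**
>
> **Input:** number of steps $S$, learning rate $\eta$, levels $k_m$, probabilities $\pi_{m,k}$.
>
> For $t=0,\dots,S-1$:
>
> 1. For each $m$ and each $k\le k_m$ with $2^k\mid t$, draw a fresh coin $\xi_{m,k}\sim\mathrm{Bernoulli}(\pi_{m,k})$. If it equals 1, visit cluster $m$ and evaluate $\nabla F_m$ at the points needed for this window. All other coins keep their values.
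> 2. Visit cluster $M$ and evaluate $\nabla F_M$ at $\theta^t$ and at the points just used.
> 3. Set $v^t=\nabla F_M(\theta^t)+\frac1M\sum_{m,k}\xi_{m,k}X^t_{m,k}/\pi_{m,k}$ and $\theta^{t+1}=\theta^t-\eta v^t$.
>
> **Return** a uniformly random one of $\theta^0,\dots,\theta^{S-1}$.

The query points of a level do not depend on $m$. Hence a round needs at most $\sum_{k\le\log_2M}2^{k+1}\le4M$ queries. The migrating state has $O(M)$ vectors, namely the recent iterates and the partial sums for future steps.

The nesting of levels follows [6]. Extrapolated query points are also used, in a different way, in gradient transport [14].

## III. Theoretical Analysis

We work under the following assumptions, whose parameters are known to the protocol.

**Assumption 1 (Smoothness).** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 3 (Heterogeneity profile).** $\|\nabla F_m(\theta)-\nabla F(\theta)\|\le\lambda_m$ for all $m$ and $\theta$, where $\lambda_1\ge\dots\ge\lambda_M>0$.

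The minimax error over instances satisfying these assumptions is

$$
\mathcal E(T,K)=\sup_{d}\ \inf_{(T,K)\text{-protocols}}\ \sup_{\text{instances on }\mathbb R^d}\ \mathbb E\|\nabla F(\hat\theta)\|^2 .
$$

For $0<\varepsilon\le\lambda_M$, define

$$
q_m=\min\Big\{1,\frac{m\lambda_m^2}{M^2\varepsilon^2}\Big\}^{1/3},\qquad Q=\sum_mq_m,\qquad \Gamma=\frac{Q^{3/2}}M,
$$

$$
\pi_m=\min\Big\{1,\frac{16Qq_m^2}{m}\Big\},\qquad B=\sum_m\pi_m .
$$

The ordering of the profile gives the first inequality below, and summing it over $i$ gives the second:

$$
q_i\ge(i/m)^{1/3}q_m\quad(i\le m),\qquad Q\ge\tfrac34mq_m. \tag{2}
$$

It follows that $\pi_m$ is non-increasing in $m$, and that $q_m=1$ implies $\pi_m=1$. Since $q_M\ge M^{-1/3}$, we also have

$$
\Gamma\ge\tfrac12,\qquad M\pi_M\ge1,\qquad 1\le B\le M. \tag{3}
$$

Throughout, $C$ denotes a universal constant that may change between occurrences.

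### A. Lower Bound

**Theorem 1.** *There is a universal $c>0$ with the following property. Under Assumptions 1–3, if $0<\varepsilon\le\lambda_M$ and*

$$
T+B\le c\,\Gamma L\Delta/\varepsilon^2,
$$

*then $\mathcal E(T,K)\ge\varepsilon^2$ for every finite $K$.*

*Proof.* We construct a chain, prove three lemmas about it, and then assemble the hard instance. As in [12], passing one stage of the chain can require information from many components. The new feature is that the part of the objective on which clusters disagree has gradient norm at most 1, while the whole objective has gradient norm at least 1.

**Scalar functions.** Fix smooth bounded functions with bounded first and second derivatives, in the following order.

- $\psi(u)=u$ on $[-1,1]$, $\psi=0$ outside $[-3,3]$, $|\psi|\le2$ and $|\psi'|\le1$.
- $\alpha:[0,1]\to[1,3]$ satisfies $x\alpha(x)^2\le1$, with equality for $x\ge1/4$.
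- $\chi:\mathbb R\to[0,1]$ equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$.
- $\nu:\mathbb R\to[0,1]$ equals 1 on $[-3,3]$, vanishes outside some interval $[-R,R]$, and has $|\nu'|\le a$. Here $a>0$ satisfies $4a\sup|\alpha'|\le1$ and $576a^2\sup|\chi''|\le1$.
- $h$ is non-increasing, vanishes on $[-1/2,1/2]$, and has $h'(u)\le-1$ for $1\le|u|\le R$.
- $\omega\ge0$ is non-decreasing, with $\omega'\ge1$ on $[-1,1]$.

**The chain.** A chain of width $b\ge1$ has stages $s=1,\dots,\bar s$, where $\bar s=2T+1$. Stage $s$ consists of *ballots* $y_{s,1},\dots,y_{s,b}$ and a *clock* $z_s$. Write $u_{s,i}=\sqrt b\,y_{s,i}$, and set

$$
N_s=\frac1b\sum_i\nu(u_{s,i})^2,\qquad P_s=\frac1b\sum_i\psi(u_{s,i}),
$$

$$
W_s=(1-\nu(z_s))^2+\sum_{s'<s}\nu(z_{s'})^2,\qquad g_s=\chi(4W_s).
$$

For a large universal constant $A$, define

$$
H=\sum_s\Big[\frac Ab\sum_ih(u_{s,i})+2h(z_s)-2\chi(N_s)\omega(z_s)\Big],
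$$

$$
D_s=-g_s\alpha(N_s)P_s,\qquad D=\sum_sD_s .
$$

All clusters will share $H$. The function $D$ is the average, over $i=1,\dots,b$, of

$$
D^{(i)}=-\sum_sg_s\alpha(N_s)\Big[P_s+\sqrt b\,\psi(y_{s,i})-\frac1{\sqrt b}\sum_{i'}\psi(y_{s,i'})\Big]. \tag{4}
$$

Let $H^+$ be obtained from $H$ by replacing $h$ with $\max\{h,0\}$ and deleting the last term in each bracket. Put $H^-=H^+-H$. Both $H^+$ and $H^-$ are smooth and non-negative.

**Lemma 1.** *For every width and every number of stages:*

(a) *The supports of the $g_s$ are pairwise disjoint, $|D_s|\le6$, and $\|\nabla D_s\|\le1$.*

(b) *If $|z_{\bar s}|\le1$, then the restriction of $\nabla(H+D)$ to the coordinates of absolute value at most $R$ has norm at least 1.*

(c) *The Hessians of $H^\pm$ and $D_s$ have norm at most $C$. The gradient and Hessian of $D^{(i)}$ have norm at most $C\sqrt b$.*

*Proof of Lemma 1.* (a) On the support of $g_s$ we have $W_s\le1/8$. Thus $\nu(z_s)>1/2$, and $\nu(z_{s'})<1/2$ for all $s'<s$. This proves disjointness.

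A non-negative smooth function $f$ satisfies

$$
\|\nabla f\|^2\le2f\sup\|\nabla^2f\|. \tag{5}
$$

Apply (5) to $1-\chi$ and use $\|\nabla W_s\|^2\le4a^2W_s$. This gives

$$
\|\nabla g_s\|^2\le8a^2\chi'(4W_s)^2\le(1-g_s)/36 .
$$

Next,

$$
\sqrt b\,\partial_{y_{s,i}}\big(\alpha(N_s)P_s\big)=\alpha(N_s)\psi'(u_{s,i})+2\alpha'(N_s)P_s\,(\nu\nu')(u_{s,i}).
$$

For $|u_{s,i}|\le3$ the second term vanishes, and otherwise the first does. In both cases the absolute value is at most $\alpha(N_s)\nu(u_{s,i})$. Hence

$$
\|\nabla(\alpha(N_s)P_s)\|^2\le\alpha(N_s)^2N_s\le1 .
$$

The factors $g_s$ and $\alpha(N_s)P_s$ depend on different coordinates, and $|\alpha(N_s)P_s|\le6$. Therefore $\|\nabla D_s\|^2\le g_s^2+(1-g_s)\le1$.

(b) We have $\partial_{z_s}H=2h'(z_s)-2\chi(N_s)\omega'(z_s)$, and both terms are non-positive. Suppose that some stage has $1\le|z_s|\le R$, or has $|z_s|\le1$ and $N_s\le1/4$. Then $\partial_{z_s}H\le-2$, so $\partial_{z_s}(H+D)\le-1$ by (a).

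Otherwise, let $s$ be the first stage with $|z_s|\le1$. All earlier clocks exceed $R$ in absolute value, so $g_s=1$. Also $N_s>1/4$, and

$$
\begin{aligned}
\sqrt b\,\partial_{y_{s,i}}(H+D)={}&Ah'(u_{s,i})-\alpha(N_s)\psi'(u_{s,i})\\
&-2(\nu\nu')(u_{s,i})\big[2\chi'(N_s)\omega(z_s)+\alpha'(N_s)P_s\big].
\end{aligned}
$$

For $|u_{s,i}|\le1$ this is at most $-\alpha(N_s)$. For $1\le|u_{s,i}|\le R$ it is at most $-A+C$, with $C$ independent of $A$. Choose $A$ so that $-A+C\le-3\le-\alpha(N_s)$.

At least $bN_s$ indices satisfy $|u_{s,i}|\le R$, and these also satisfy $|y_{s,i}|\le R$. Their squared partial derivatives sum to at least $N_s\alpha(N_s)^2=1$.

(c) The functions $N_s$ and $P_s$ are bounded. Their partial derivatives are at most $C/\sqrt b$ in absolute value, and their Hessians are diagonal with bounded entries. The Hessian of $W_s$ is also diagonal and bounded, and $\nabla W_s$ is bounded on the support of $g_s$.

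Thus $N_s$, $P_s$ and $g_s$ have values, gradients and Hessians bounded by $C$. For the bracket in (4), these three quantities are bounded by $C\sqrt b$. The product rule now gives the claim, since $\nabla^2H^\pm$ is block diagonal across stages and at most one $g_s$ is non-zero near any point. ∎

**Hidden coordinates.** A *state* of the chain is a pair $(\sigma,I)$ with $1\le\sigma\le\bar s$, $I\subset\{1,\dots,b\}$ and $|I|\le b/2$. The coordinates of the stages before $\sigma$ and the ballots $y_{\sigma,i}$ with $i\in I$ are *disclosed*. All others are *hidden*. A ballot is *small* if $|u_{s,i}|<1/2$, and a clock is small if $|z_s|<1/2$.

**Lemma 2.** *On the open set where all hidden coordinates are small, the functions $H^\pm$, $D_s$ for $s\ne\sigma$, and $D^{(i)}$ for $i\in I$ depend only on disclosed coordinates. Moreover, $H^\pm\le C\sigma$ on this set.*

*Proof of Lemma 2.* At small arguments, $h=0$ and $\nu=1$. Hence $N_s\ge1/2$ and $\chi(N_s)=0$ for $s\ge\sigma$. Each stage contributes at most $C$ to $H^\pm$, so both claims about $H^\pm$ follow.

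Terms with $s<\sigma$ involve only disclosed coordinates. Terms with $s>\sigma$ vanish, because $\nu(z_\sigma)=1$ forces $g_s=0$. At stage $\sigma$, neither $g_\sigma$ nor $N_\sigma$ varies with the hidden coordinates. Finally, a hidden ballot $i'$ differs from $i\in I$, so its contribution to the bracket in (4) is $u_{\sigma,i'}/b-y_{\sigma,i'}/\sqrt b=0$. ∎

**Distributing the chains.** We use several chains, indexed by $n$, on disjoint blocks $x_n$ of a vector $x$. Chain $n$ has a width $b_n$, a slope $\varepsilon_n$ and a length scale $r_n$. For a function $f$ of this chain, write

$$
f[n](x)=\varepsilon_nr_nf(x_n/r_n).
$$

Smallness refers to the coordinates of $x_n/r_n$.

**Lemma 3.** *For every $\ell>0$ there are chains with $\sum_n\varepsilon_n^2=\varepsilon^2$ and $\varepsilon_n/r_n\le\ell$, and functions $\mathcal D_1,\dots,\mathcal D_M$ with average $\mathcal D=\sum_nD[n]$, such that:*

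(a) *$\|\nabla^2\mathcal D_m\|\le C\ell$ and $\|\nabla\mathcal D_m-\nabla\mathcal D\|\le\lambda_m$ everywhere.*

(b) *Starting from the states $(1,\emptyset)$, a deterministic rule discloses further coordinates whenever a cluster $m$ is activated. After this update, $\mathcal D_m$ does not depend on the hidden coordinates as long as they are small. During the first $T$ rounds, the current stages $\sigma_n$ satisfy*

$$
\sum_n\varepsilon_nr_n\sigma_n\le\frac{C\varepsilon^2(T+B)}{\ell\,\Gamma}. \tag{6}
$$

*Proof of Lemma 3.* We fix a small universal $\kappa\le1/48$, specified below, and then a large universal $\Gamma_0$ depending on $\kappa$.

*Case 1: $\Gamma\le\Gamma_0$.* Use one chain, with width 1, slope $\varepsilon$ and scale $\varepsilon/\ell$. Partition the clusters into sets $Z_0,Z_1,Z_2$, possibly empty, each of size at most $M/2$. Put $\mathcal D_m=\sum_sc_{m,s}D_s[1]$, where

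$$
c_{m,s}=\begin{cases}0,&m\in Z_{s\bmod3},\\ M/(M-|Z_{s\bmod3}|),&\text{otherwise}.\end{cases}
$$

These coefficients average to 1 over $m$ and satisfy $|c_{m,s}-1|\le1$. Part (a) follows from Lemma 1 and $\varepsilon\le\lambda_m$.

When $m$ is activated, advance $\sigma$ to the first $s\ge\sigma$ with $m\in Z_{s\bmod3}$, keeping $I=\emptyset$. Lemma 2 gives the required independence. Since $\sigma\le1+2T\le2(T+B)$ and $\Gamma\le\Gamma_0$, inequality (6) holds.

*Case 2: $\Gamma>\Gamma_0$.* For each $n\in\{1,2,4,\dots\}$ with $2n\le M$, let $\mathcal G_n=\{n+1,\dots,2n\}$ and $p_n=q_{2n}$. By (2), $q_m\le2^{1/3}p_n$ for $2n\le m<4n$. Therefore $Q\le1+3\sum_nnp_n$. For large $\Gamma_0$ we have $Q=(M\Gamma)^{2/3}\ge4$, so

$$
\sum_nnp_n\ge Q/4 .
$$

We discard three kinds of indices. Their contributions to this sum are bounded using $p_n\le1$ and $\sum_nn\le M$.

- If $\kappa Qp_n^2>n$, then $n<\kappa Q$. These indices contribute at most $2\kappa Q$.
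- Indices with $\kappa Qp_n^2<2$ contribute at most $M\sqrt{2/(\kappa Q)}=Q\sqrt{2/\kappa}/\Gamma$.
- If $\lambda_{2n}<2\varepsilon$, then $p_n^3\le4/M$. These indices contribute at most $4^{1/3}Q\Gamma^{-2/3}$.

For large $\Gamma_0$, each bound is at most $Q/24$. The sum $Q'$ of $np_n$ over the retained indices is therefore at least $Q/8$.

For each retained $n$, let $b_n$ be the largest power of two not exceeding $\kappa Qp_n^2$. Then $2\le b_n\le n$. Set

$$
\varepsilon_n^2=\frac{np_n}{Q'}\,\varepsilon^2,\qquad r_n=\frac{M\sqrt{b_n}\,\varepsilon_n}{n\ell}.
$$

Split $\mathcal G_n$ into $b_n$ cells of equal size. A cluster in cell $i$ receives $\mathcal D_m=(M/n)D^{(i)}[n]$. Clusters outside the retained groups receive $\mathcal D_m=0$. The average of these functions is $\mathcal D$, and Lemma 1(c) gives the Hessian bound.

By Lemma 1(a), $\|\nabla\mathcal D\|\le\varepsilon$. This settles the heterogeneity bound when $\mathcal D_m=0$. For $m$ in a retained group $\mathcal G_n$,

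$$
\|\nabla\mathcal D_m\|^2\le C\frac{M^2b_n\varepsilon_n^2}{n^2}\le8C\kappa\,\frac{M^2\varepsilon^2p_n^3}{n}\le16C\kappa\lambda_{2n}^2 .
$$

Here $C$ comes from Lemma 1 and does not depend on $\kappa$. Choose $\kappa$ so that $16C\kappa\le1/4$. Then

$$
\|\nabla\mathcal D_m-\nabla\mathcal D\|\le\lambda_{2n}/2+\varepsilon\le\lambda_{2n}\le\lambda_m .
$$

When a cluster in cell $i$ of $\mathcal G_n$ is activated, add $i$ to the set $I$ of chain $n$. If this makes $|I|>b_n/2$, replace the state by $(\sigma_n+1,\{i\})$. In either case the result is a valid state with $i\in I$, so Lemma 2 applies.

Every stage begins with $|I|\le1$, so completing it takes at least $b_n/2$ further rounds in $\mathcal G_n$. If $T_n$ rounds are spent in that group, then $\sigma_n\le1+2T_n/b_n\le\bar s$. Furthermore,

$$
\frac{\varepsilon_nr_n}{b_n}=\frac{\varepsilon^2Mp_n}{\ell Q'\sqrt{b_n}}\le\frac{8\sqrt{2/\kappa}\;\varepsilon^2}{\ell\,\Gamma},
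\qquad
b_n\le n\pi_{2n}\le\sum_{m\in\mathcal G_n}\pi_m .
$$

Multiplying the first bound by $b_n+2T_n$ and summing over $n$ proves (6). ∎

**Controlling the initial gap.** Fix a smooth concave function $\varphi$ with $0\le\varphi'\le1$, $\varphi(t)=t$ for $t\le1$, and $\varphi(t)=2$ for $t\ge3$. Define

$$
\Phi(t)=\tfrac\Delta8\varphi(8t/\Delta),\qquad \mathcal H^\pm=\sum_nH^\pm[n],
$$

$$
f_m=\Phi(\mathcal H^+)-\Phi(\mathcal H^-)+\mathcal D_m,\qquad f=\frac1M\sum_mf_m .
$$

The Hessians of $\mathcal H^\pm$ have norm at most $C\ell$, so (5) gives $\|\nabla\mathcal H^\pm\|^2\le C\ell\,\mathcal H^\pm$. Also $|\Phi''|\le C/\Delta$, and $\Phi''$ vanishes beyond $3\Delta/8$. Hence $\|\nabla^2f_m\|\le C_1\ell$ for a universal $C_1$. Take $\ell=L/(2C_1)$.

By the hypothesis of the theorem, the right side of (6) is at most $Cc\Delta$. For small $c$, Lemmas 1 and 2 then give two conclusions.

- Everywhere, $|\mathcal D|\le\Delta/4$ and thus $|f|\le\Delta/2$. Applying (5) to $f+\Delta/2$ yields $\|\nabla f\|\le\sqrt{L\Delta}$. Also $f(0)=0$.
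- Whenever the hidden coordinates are small, $\mathcal H^\pm<\Delta/8$, so $f=\sum_n(H+D)[n]$ near that point.

The last clock of every chain remains hidden. Write $r=\max_nr_n$. By Lemma 1(b), at every point $x$ whose hidden coordinates are small,

$$
\sum_{l:\,|x_l|\le Rr}(\partial_lf(x))^2\ge\sum_n\varepsilon_n^2=\varepsilon^2, \tag{7}
$$

where $l$ ranges over individual coordinates.

**Random embedding.** This last step adapts the argument of [8]. Let $d_0$ be the number of coordinates of $x$. Let $U\in\mathbb R^{d\times d_0}$ be a uniformly random matrix with orthonormal columns.

For a large radius $\varrho$, put

$$
\rho(\theta)=\varrho\,\varphi(\|\theta\|/\varrho)\,\theta/\|\theta\|,\qquad \rho(0)=0 .
$$

This map is the identity on the ball of radius $\varrho$, and $\|\rho\|\le2\varrho$. Its Jacobian has norm at most 1, and its second derivative has norm at most $C/\varrho$, uniformly in $d$.

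Let $G=\sqrt{L\Delta}+\varepsilon$. Let $\Omega(\theta)$ equal $G\|\theta\|^2/(2\varrho)$ on that ball and $G(\|\theta\|-\varrho/2)$ outside it. The hard instance is

$$
F_m(\theta)=f_m(U^\top\rho(\theta))+\Omega(\theta).
$$

Assumption 2 holds because $F(0)=0$ and $F\ge-\Delta/2$. Assumption 3 follows from Lemma 3(a) and the Jacobian bound. The gradient of $F_m$ has Lipschitz constant at most $L/2+C(G+\lambda_1)/\varrho$, so Assumption 1 holds for large $\varrho$.

Suppose that the hidden coordinates of $x=U^\top\rho(\theta)$ are small. If $\|\theta\|\ge\varrho$, then $\|\nabla F(\theta)\|\ge G-\sqrt{L\Delta}=\varepsilon$. Otherwise $U^\top\nabla F(\theta)=\nabla f(x)+Gx/\varrho$, and we restrict this vector to the coordinates in (7). In both cases,

$$
\|\nabla F(\theta)\|\ge\varepsilon-GRr\sqrt{d_0}/\varrho . \tag{8}
$$

Now fix a protocol and consider an *ideal run*. At the start of each round, update the states by Lemma 3. Answer the queries of that round using the function $f_m(\Pi U^\top\rho(\theta))+\Omega(\theta)$, where $\Pi$ sets the hidden coordinates to zero.

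In this run, each query and each choice of columns to disclose is determined by the seed and the columns of $U$ already disclosed. By induction, conditionally on these, the remaining columns form a uniformly random orthonormal frame in their orthogonal complement. Thus, at any query or output $\theta$, each hidden column $U_l$ satisfies the conditional bound

$$
\mathbb E\langle U_l,\rho(\theta)\rangle^2\le\frac{4\varrho^2}{d-d_0}.
$$

Apply Markov's inequality and a union bound over at most $(TK+1)d_0$ pairs. With probability $1-O(1/d)$, all hidden coordinates are small at every query and at the output. The implied constant depends neither on $d$ nor on the protocol.

On this event, Lemmas 2 and 3 show that the ideal and true functions agree near every query. The two runs therefore coincide, and (8) holds at the output. Averaging over $U$ and taking $\varrho$ large, we find an instance with

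$$
\mathbb E\|\nabla F(\hat\theta)\|^2\ge\big(1-O(1/d)\big)\big(\varepsilon-GRr\sqrt{d_0}/\varrho\big)^2 .
$$

Letting $d\to\infty$ and then $\varrho\to\infty$ proves Theorem 1. ∎

**Remark 1.** The hard instances satisfy $\|\nabla F_m\|\le2\sqrt{L\Delta}+2\lambda_1$. If every client of cluster $m$ is given the objective $F_m$, they meet all three assumptions of [1], with this gradient bound and zero sampling variance.

### B. Matching Upper Bound

Part (a) below is the standard estimate for biased gradient descent (see [15]), included for comparison. Part (b) is the new result.

**Theorem 2.** *Under Assumptions 1–3:*

(a) *Gradient descent that never leaves cluster $M$ gives $\mathcal E(T,K)\le\lambda_M^2+2L\Delta/(KT)$.*

(b) *There is a universal $C$ such that, if $0<\varepsilon\le\lambda_M$, $K\ge4M$ and*

$$
T\ge C\big(\Gamma L\Delta/\varepsilon^2+B\big),
$$

*then $\mathcal E(T,K)\le\varepsilon^2$.*

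*Proof.* For any update $\theta^{t+1}=\theta^t-\eta v^t$, write $e^t=v^t-\nabla F(\theta^t)$. Smoothness and polarization give, as in [5],

$$
F(\theta^{t+1})\le F(\theta^t)-\frac\eta2\|\nabla F(\theta^t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|\theta^{t+1}-\theta^t\|^2+\frac\eta2\|e^t\|^2. \tag{9}
$$

For (a), take $v^t=\nabla F_M(\theta^t)$ and $\eta=1/L$. Sum (9) over $KT$ steps and return a uniformly random iterate.

For (b), we may assume $\varepsilon^2<2L\Delta$, since $\|\nabla F(0)\|^2\le2L\Delta$. Let $w_m=M\sqrt{\pi_m/m}$. This sequence is non-increasing and lies in $[1,M]$ by (3). Run Algorithm 1 with

$$
k_m=\lfloor\log_2w_m\rfloor,\quad \pi_{m,k}=\pi_m2^{-3(k_m-k)/2},\quad \eta=\frac1{32L},\quad S=\Big\lceil\frac{256L\Delta}{\varepsilon^2}\Big\rceil .
$$

Extend the iterates by $\theta^t=\theta^S$ for $t>S$, and put

$$
V_k=4^{-k}\sum_{t\in\mathbb Z}\|\theta^t-\theta^{t-2^k}\|^2 .
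$$

We need two lemmas. The first says that the forecast errors of all levels share one budget. It is an elementary discrete version of classical square-function estimates for affine approximation, such as [16].

**Lemma 4.** $\displaystyle\sum_{k\ge0}4^{-k}\sum_{t\in\mathbb Z}\|\theta^{t,k}-\theta^{t,k+1}\|^2\le40V_0$.

*Proof of Lemma 4.* Apply the parallelogram law to $\theta^t-\theta^{t-2^k}$ and $\theta^{t-2^k}-\theta^{t-2^{k+1}}$, and sum over $t$. For every $k\ge0$ this gives

$$
4^{-k}\sum_t\|\theta^t-2\theta^{t-2^k}+\theta^{t-2^{k+1}}\|^2=4(V_k-V_{k+1}).
$$

Let $Y_k=4^{-k}\sum_t\|\theta^t-\theta^{t,k}\|^2$. Then $Y_0=0$, and $Y_k$ equals the left side above for $k\ge1$. Telescoping yields $\sum_kY_k\le4V_0$. The sum in the lemma is at most $\sum_k(2Y_k+8Y_{k+1})\le40V_0$. ∎

**Lemma 5.** *For every $k\ge0$,* $\displaystyle\sum_{m:\,k_m>k}\frac{4^k}{M^2\pi_{m,k}}\le4$.

*Proof of Lemma 5.* If the sum is non-empty, its indices are $1,\dots,m^*$ for some $m^*$, and $w_{m^*}\ge2^{k+1}$. Since $\pi_m$ is non-increasing, for $m\le m^*$ we have

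$$
2^{k_m}\ge w_m/2\ge2^k\sqrt{m^*/m}.
$$

Using also $4^{k_m}\le M^2\pi_m/m$, we obtain

$$
\frac{4^k}{M^2\pi_{m,k}}=\frac{4^{k_m}}{M^2\pi_m}\,2^{-(k_m-k)/2}\le\frac1m\Big(\frac m{m^*}\Big)^{1/4}.
$$

The right side sums to at most 4. ∎

**Estimation error.** At step $t$,

$$
e^t=\frac1M\sum_{m,k}\Big(\frac{\xi_{m,k}}{\pi_{m,k}}-1\Big)X^t_{m,k}.
$$

Each vector $X^t_{m,k}$ is determined before its current coin is drawn. For two different summands, the coin drawn later is thus independent of the other coin and of both vectors. All cross terms have mean zero, so

$$
\mathbb E\|e^t\|^2=\frac1{M^2}\sum_{m,k}\Big(\frac1{\pi_{m,k}}-1\Big)\mathbb E\|X^t_{m,k}\|^2 .
$$

At the top level, $\|X^t_{m,k_m}\|\le2\lambda_m$, and only clusters with $\pi_m<1$ contribute. For these clusters $q_m<1$, so $\lambda_m^2/M^2=\varepsilon^2q_m^3/m$. Their total contribution is at most

$$
\sum_m\frac{4\varepsilon^2q_m^3/m}{16Qq_m^2/m}=\frac{\varepsilon^2}4 .
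$$

At lower levels, $\|X^t_{m,k}\|\le2L\|\theta^{t,k}-\theta^{t,k+1}\|$. Lemmas 4 and 5 now give

$$
\sum_{t=0}^{S-1}\mathbb E\|e^t\|^2\le\frac{S\varepsilon^2}4+640L^2\,\mathbb EV_0 .
$$

Sum (9) and substitute this bound. The coefficient of $\mathbb EV_0$ is $-15.5L+10L<0$, and hence

$$
\frac1S\sum_{t=0}^{S-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{64L\Delta}S+\frac{\varepsilon^2}4\le\frac{\varepsilon^2}2 .
$$

**Number of rounds.** Summing geometric series gives $\sum_k\pi_{m,k}\le2\pi_m$ and

$$
\sum_k\pi_{m,k}2^{-k}\le\frac{7\pi_m}{w_m}=\frac{7\sqrt{m\pi_m}}M\le\frac{28\sqrt Q\,q_m}M .
$$

The expected number of rounds is therefore at most

$$
S+\sum_{m,k}\pi_{m,k}(1+S2^{-k})\le2B+30\Gamma S .
$$

The coins do not depend on the instance. Draw them in advance, conditioned on the event that the number of rounds is at most $4B+60\Gamma S$. This event has probability at least $1/2$, so conditioning at most doubles the expected squared gradient norm. Since $S\le258L\Delta/\varepsilon^2$, part (b) follows. ∎

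**Remark 2.** A lighter protocol loses only a factor $O(\sqrt{\log M})$ in rounds. Replace the forecasts by the stored points $\theta^{t,k}=\theta^{2^k\lfloor t/2^k\rfloor}$. Each $X^t_{m,k}$ is then constant on its window, so $O(\log M)$ vectors and $O(\log M)$ queries per round suffice. Cauchy–Schwarz gives $Y_k\le V_0$ at each of the at most $\log_2M$ positive levels in use. The same proof then applies with $\eta$ divided, and $S$ multiplied, by $\sqrt{\log_2M}$.

Three special cases help to interpret $\Gamma$.

- **Moderate accuracy.** If $\max_m\sqrt m\,\lambda_m/M\le\varepsilon\le\lambda_M$, then $\Gamma=\Lambda/\varepsilon$, where
$$
\Lambda=\Big[\frac1M\sum_m(m/M)^{1/3}\lambda_m^{2/3}\Big]^{3/2}.
$$
The leading cost is $\Theta(\Lambda L\Delta/\varepsilon^3)$. The most heterogeneous clusters receive the smallest weights in $\Lambda$.

- **High accuracy.** If $\varepsilon\le\lambda_M/\sqrt M$, then $q_M=1$, and (2) gives $\Gamma=\Theta(\sqrt M)$. The leading term of [12] thus persists under bounded heterogeneity and any finite number of queries per visit.

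- **A few outlying clusters.** If all but $j$ clusters have $\lambda_m\le\lambda$, then $Q\le j+(M\lambda/\varepsilon)^{2/3}$, so $\Gamma=O(j^{3/2}/M+\lambda/\varepsilon)$. Up to $M^{2/3}$ clusters may have arbitrarily large bounds while $\Gamma$ remains $O(\lambda/\varepsilon)$.

## IV. Worked Examples

This section applies the theorems to explicit profiles. All values are calculated from the formulas above.

### A. Basic Settings

We use the profiles $\lambda_m=\lambda(M/m)^\gamma$ with fixed $\gamma\ge0$. The best cluster has bound $\lambda$ in each case, and larger $\gamma$ makes the other clusters more skewed. We take $L\Delta/\lambda^2\ge CM$ with $C$ large, so the additive term $B$ does not affect the order of the cost.

### B. Attainable Accuracy

Let $T^*=\Gamma L\Delta/\lambda^2$, with $\Gamma$ evaluated at $\varepsilon=\lambda$. Theorems 1 and 2(a) give

$$
\lambda^2\le\mathcal E(T,K)\le\lambda^2+\frac{2L\Delta}{KT}\qquad\text{for }T\le cT^*/2 .
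$$

During these rounds, migration can improve on the guarantee for staying in the best cluster by at most $2L\Delta/(KT)$.

Halving $\varepsilon$ multiplies $\Gamma$ by at most 2. By Theorem 2(b), the error falls to $\lambda^2/4$ within $O(T^*)$ rounds when $K\ge4M$. For large $K$, the plateau therefore has height exactly $\lambda^2$ and length $\Theta(T^*)$. The same argument applies to any profile, with $\lambda=\lambda_M$.

For comparison, when $\gamma=1$ and all clusters are visited equally often, the term (1) is of order $M\lambda^2$.

### C. Communication Cost

Table I lists the order of the coefficient of $L\Delta/\varepsilon^2$ at $\varepsilon=\lambda/2$. Its last column follows by summing $q_m=\min\{1,4M^{2\gamma-2}m^{1-2\gamma}\}^{1/3}$. The middle column shows that replacing the quadratic mean by the arithmetic mean $\bar\lambda$ would still give the wrong order.

**Table I. Order of the leading coefficient as $M$ grows**

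| $\gamma$ | PAGE guarantee $\min\{\sqrt M,\lambda_{\rm rms}/\varepsilon\}$ | $\min\{\sqrt M,\bar\lambda/\varepsilon\}$ | Optimal $\Gamma$ |
|---|---|---|---|
| $0$ | $1$ | $1$ | $1$ |
| $1$ | $\sqrt M$ | $\log M$ | $1$ |
| $3/2$ | $\sqrt M$ | $\sqrt M$ | $1$ |
| $2$ | $\sqrt M$ | $\sqrt M$ | $(\log M)^{3/2}$ |
| $3$ | $\sqrt M$ | $\sqrt M$ | $M^{1/5}$ |

The formula also bears on cluster formation. By the rearrangement inequality, $\Lambda^{2/3}$ is the minimum of its defining weighted sum over all orderings of the clusters. It is therefore symmetric and concave in the profile. For a fixed total $\sum_m\lambda_m$, equal bounds *maximize* both $\Lambda$ and the floor $\lambda_M$, although they *minimize* (1) under uniform visiting. In the moderate-accuracy regime, the bound of [1] and the minimax cost can thus rank two clusterings in opposite orders.

## V. Conclusion

For smooth non-convex cluster objectives with exact gradients, known heterogeneity bounds and unrestricted dimension, the heterogeneity floor of model migration is $\min_m\lambda_m^2$. Given $4M$ queries per round, reaching a lower level $\varepsilon^2$ takes $\Theta(\Gamma L\Delta/\varepsilon^2)$ rounds for every profile, up to an additive $O(M)$. Additional local computation or a central server cannot reduce this order.

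The matching protocol carries $O(M)$ vectors. We do not know whether the factor $\sqrt{\log M}$ in Remark 2 is necessary for protocols with short messages. The optimal dependence on sampling noise and on unequal migration costs also remains open for general profiles.
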